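# Optimal use of linear solves in stochastic approximation of Gaussian score functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic score equations replace the determinant in a Gaussian likelihood by linear solves in the covariance matrix. When the eigenvalues of this matrix lie in $[1,\kappa]$, the equations studied by Stein, Chen and Anitescu can need of order $\kappa/\varepsilon$ solves to retain all but a fraction $\varepsilon$ of the Fisher information. We determine, up to universal constants, what the best method needs when $\kappa\ge5$ is known and the model is accessible only through exact solves and matrix–vector products. For $q$ products and $N\le q$ solves, let $M=\max\{q\kappa^{-1/2},(qN)^{1/2}\kappa^{-1/4}\}$, and suppose that $M$ exceeds a universal constant. We construct unbiased estimating equations that lose a fraction $O(1/M)$ of the information at every sample size. We then prove that no estimator improves on this order in the worst case over one-parameter linear covariance models, as the sample size grows with $\kappa$, $q$ and $N$ fixed. The lower bound allows biased estimators and adaptively chosen solves at any parameter values. For small $\varepsilon$, the optimal total number of solves and products is therefore of order $\kappa^{1/4}/\varepsilon$.

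## 1. Introduction

Likelihood inference for a Gaussian process requires two matrix computations, a linear solve and a determinant. For large data sets the first is often practical, by multigrid or another preconditioned iteration, when the second is not. It is then natural to ask how much of the information in the likelihood can be recovered with a solver and no determinant.

Let $Z\sim N(0,K(\theta))$ have length $n$, where $\theta\in\Theta\subset\mathbb R^p$ and $K$ is smooth, and put $K_i=\partial K/\partial\theta_i$. The score function has components

$$s_i(\theta)=\tfrac12Z'K^{-1}K_iK^{-1}Z-\tfrac12\operatorname{tr}(K^{-1}K_i),\tag{1.1}$$

and its covariance matrix is the Fisher information $\mathcal I(\theta)$. Anitescu, Chen and Wang (2012) estimate the trace by the method of Hutchinson (1990). With independent vectors $U_1,\ldots,U_N$ of independent random signs, this gives

$$\tilde s_i(\theta)=\tfrac12Z'K^{-1}K_iK^{-1}Z-\frac1{2N}\sum_{j=1}^NU_j'K^{-1}K_iU_j,\tag{1.2}$$

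at the cost of $N+1$ solves. Stein, Chen and Anitescu (2013) prove that if $K$ has condition number at most $\kappa$, then

$$\operatorname{cov}(\tilde s-s)\preceq\frac{(\kappa+1)^2}{4N\kappa}\,\mathcal I,\tag{1.3}$$

where $\preceq$ is the positive semidefinite order. Equality holds when $K=\operatorname{diag}(1,\kappa)$ and $K_1$ exchanges the two coordinates. They also show that the factor $\kappa$ disappears if one can apply an inverse square root of $K$, and they leave the choice between the two methods dependent on the cost of doing so.

The condition number in (1.3) has nothing to do with the convergence of the solver, since the bound assumes exact solves. It is also absent when the $K_i$ commute with $K$. One might therefore hope to remove it by a better choice of the $U_j$, by other estimating equations, or by combining solves at several parameter values. We show that in the worst case it can be reduced to its fourth root and no further.

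To state the problem, fix $\kappa\ge5$ and integers $1\le N\le q$. Assume that the model has been scaled so that

$$I\preceq K(\theta)\preceq\kappa I\qquad\text{for all }\theta\in\Theta.\tag{1.4}$$

A *solve* takes a pair $(\theta,v)$ and returns $K(\theta)^{-1}v$. A *product* takes such a pair and returns either $K(\theta)v$ or the list $K_1(\theta)v,\ldots,K_p(\theta)v$. A *$(q,N)$-procedure* is given $Z$ and $\kappa$, and learns about the model through at most $q$ products and $N$ solves. Each call, and the final output, may be any measurable function of the data, the earlier answers and independent random numbers. Arithmetic is exact, and other computation is free. Our results say that the budget is worth

$$M=\max\bigl\{q\,\kappa^{-1/2},\ (qN)^{1/2}\kappa^{-1/4}\bigr\}\tag{1.5}$$

random vectors in a well-conditioned problem. Once $M$ exceeds a constant, the smallest worst-case loss of information in large samples is of order $1/M$.

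Three lines of earlier work are relevant. The first seeks alternatives to (1.2). Anitescu, Chen and Stein (2017) give estimating equations that need no solves, with an efficiency that again depends on the condition number. Filippone and Engler (2015) and Kielstra and Lindsey (2025) develop Bayesian methods that avoid determinants. These papers analyze particular methods rather than the limits on all methods.

The second concerns matrix functions. Polynomial approximation of a square root, as in Chen, Anitescu and Saad (2011), needs degree of order $\kappa^{1/2}$. Druskin and Knizhnerman (1998) showed that using powers of both $K$ and $K^{-1}$ lowers this to $\kappa^{1/4}$. Our upper bound combines their idea with multilevel sampling [Giles (2008)], which Hallman and Troester (2022) applied to traces. We arrange the combination so that the equations are exactly unbiased and no logarithmic factor appears.

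The third concerns lower bounds for matrix–vector algorithms. Such bounds are known for traces [Jiang et al. (2021)], for linear systems and spectral sums [Braverman et al. (2020), Dereziński, Epperly and Meyer (2026)], and for Gaussian simulation [Chewi et al. (2024), Zhou and Suzuki (2026)]. For eigenspace and low-rank problems, Simchowitz, El Alaoui and Recht (2018) and Zhang et al. (2026) obtain bounds in which the number of vectors multiplies the cost of each. These results count products with a single matrix. Our main contribution is a lower bound that remains valid when every matrix in the model can be inverted exactly and the data can guide the computation. We know of no earlier bound of this kind.

Section 2 constructs the estimating equations and bounds their variance. Section 3 gives the lower bounds and the minimax theorem. Section 4 considers the division of effort between solves and products, and Section 5 discusses the scope of the results. Proofs are in the Appendix. Throughout, $c$ and $C$ in bounds denote positive universal constants, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

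## 2. Variance of a multilevel approximation of the score function

We measure the quality of an unbiased estimating function $g$ by its Godambe information,

$$\mathcal E\{g\}=\operatorname{cov}(s,g)\operatorname{cov}(g)^{-}\operatorname{cov}(g,s),$$

where the minus sign denotes a generalized inverse. This agrees with the usual definition because $-E_\theta\dot g=\operatorname{cov}(s,g)$.

Put

$$a=\kappa^{-1/2},\qquad b=\max\{a,(Na/q)^{1/2}\}.\tag{2.1}$$

Then $a\le b<1$ and $Na/b\le qb=M$, with equality when $b>a$. The construction starts from the identity

$$\lambda^{-1/2}=(\lambda+\tau)^{-1/2}(1+\tau/\lambda)^{1/2}.$$

The first factor is approximated using products and the second using solves. The number $\tau\ge0$ divides the condition number between them.

**Lemma 2.1.** *For each $j\ge1$ there is a polynomial $\phi_j$ in $\lambda$ and $\lambda^{-1}$ such that $|\lambda^{1/2}\phi_j(\lambda)-1|\le4^{-j}$ on $[1,\kappa]$. The vector $\phi_j(K)v$ can be computed with at most $3jq/M$ products and $3jN/M$ solves.*

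Suppose $M\ge60$, and let $m$ be the largest integer with $2^m\le M/30$. Write $\phi_j$ for $\phi_j(K(\theta))$, put $\phi_0=0$, and define

$$\Psi_{ij}=\phi_jK_i\phi_j\quad(0\le j<m),\qquad\Psi_{im}=\phi_mK_iK\phi_m^3.$$

With independent sign vectors $U_{jk}$, set

$$g_i(\theta)=\frac12Z'\phi_m^2K_i\phi_m^2Z-\frac12\sum_{j=1}^m\frac1{2^{m-j}}\sum_{k=1}^{2^{m-j}}U_{jk}'(\Psi_{ij}-\Psi_{i,j-1})U_{jk}.\tag{2.2}$$

Most of the random vectors are used with crude approximations. The asymmetric form of $\Psi_{im}$ makes its trace equal to the mean of the quadratic form in $Z$, while both factors around $K_i$ remain close to $K^{-1/2}$.

**Theorem 2.2.** *Assume (1.4) and $M\ge60$. For all $n$, $p$ and $\theta$, the function (2.2) can be computed by a $(q,N)$-procedure that makes all its calls at $\theta$. It satisfies $E_\theta g(\theta)=0$ and*

$$\operatorname{cov}_\theta\{g(\theta)-s(\theta)\}\preceq\frac CM\,\mathcal I(\theta),\qquad\mathcal E\{g(\theta)\}\succeq\Bigl(1-\frac CM\Bigr)\mathcal I(\theta).\tag{2.3}$$

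Taking $q=N$ replaces the order $\kappa/N$ in (1.3) by $\kappa^{1/4}/N$.

## 3. Lower bounds

The order in (2.3) is already optimal for very simple models. Let $\mathcal M_n$ be the class of models

$$K(\theta)=K_0+\theta K_1,\qquad\theta\in[-1,1],$$

that satisfy (1.4) and $\operatorname{tr}(K_1^2)\ge n^{1/2}$. The last condition serves only to make the information diverge. In this section, limits in $n$ are taken with $\kappa$, $q$ and $N$ fixed, and infima are over all $(q,N)$-procedures.

**Theorem 3.1.** *For $\kappa\ge5$ and $1\le N\le q$,*

$$\liminf_{n\to\infty}\ \inf_g\ \sup_{\mathcal M_n}\frac{E_0\{g-s(0)\}^2}{\mathcal I(0)}\ge\frac c{1+M}.$$

This leaves open the possibility of estimating $\theta$ well without approximating the score. To exclude it, define the minimax risk under truncated quadratic loss,

$$R_n(L)=\inf_{\hat\theta}\ \sup_{\mathcal M_n}\ \sup_{|\theta|\le1}E_\theta\min\{\mathcal I(\theta)(\hat\theta-\theta)^2,L\}.$$

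Full efficiency corresponds to the value 1 as $n\to\infty$ and then $L\to\infty$.

**Theorem 3.2.** *For $\kappa\ge5$ and $1\le N\le q$,*

$$\lim_{L\to\infty}\liminf_{n\to\infty}R_n(L)\ge1+\frac c{\max(M,M^{1/2})}.\tag{3.1}$$

*If $M\ge C$, then also*

$$\lim_{L\to\infty}\limsup_{n\to\infty}R_n(L)\le1+\frac CM.\tag{3.2}$$

The budget in (3.2) covers the whole estimation, including a starting value. Thus, for $0<\varepsilon\le1$, the total number of calls needed to guarantee limiting risk $1+\varepsilon$ is of order $\kappa^{1/4}/\varepsilon$. By (3.1), a number of calls that is small compared with $\kappa^{1/4}$ gives worst-case efficiency near zero.

The proof uses a model in which $K_1$ is a Gaussian random matrix plus a small unknown multiple of a spectral projection $H$ of $K_0$. The unknown multiple moves the trace in (1.1) by about one standard deviation of the score, so it acts as a nuisance parameter. It can be learned only by applying $K_1$ to vectors with substantial components in the range of $H$.

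We choose the spectrum of $K_0$ so that most of $K_0^{-1}Z$ lies in this range, while other such vectors are expensive to find. In total, the dimension that a procedure can explore there is at most of order $b$ per product and $a/b$ per solve. These contributions add to order $M$. The main difficulty is a solve at $\theta\ne0$, whose answer depends on all of $K_1$. We handle it by finding the exact conditional law of $K_1$ given the answers.

## 4. Computational aspects

A solve usually costs more than a product. Suppose it costs as much as $\gamma$ products, where $1\le\gamma\le\kappa^{1/2}$. Minimizing $q+\gamma N$ for given $M$ shows that the optimal cost of limiting risk $1+\varepsilon$, for $0<\varepsilon\le1$, is of order

$$\gamma^{1/2}\kappa^{1/4}/\varepsilon.$$

It is attained by spending equal amounts on the two kinds of calls. A solver that is faster than unpreconditioned iteration by a given factor therefore improves the worst-case cost of inference by only the square root of that factor.

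A preconditioner available in factored form is more valuable. If $F$ is a fixed nonsingular matrix, we may replace $Z$ by $FZ$ and apply Theorem 2.2 with eigenvalue bounds for $FKF'$. A good factored preconditioner thus removes the dependence on the original $\kappa$, whereas even an exact solver does not.

The polynomials in Lemma 2.1 can be applied by Chebyshev recurrences, and the vectors $U_{jk}$ can be processed one at a time. For fixed $p$, the vector storage needed for (2.2) is therefore $O(n)$.

## 5. Discussion

The lower bounds are worst-case statements about procedures that see the model only through solves and products. They apply to every design for the vectors in (1.2), including the dependent designs of Stein, Chen and Anitescu (2013). They do not prevent such designs from doing much better when the coordinates have known spatial structure. They also do not cover solves with matrices outside the model. For example, solves with $K+\tau I$ for arbitrary $\tau>0$ permit square roots at a cost logarithmic in $\kappa$ [Hale, Higham and Trefethen (2008)].

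Several quantitative questions remain. The two bounds in Theorem 3.2 are matched only when $M$ exceeds a constant, and we have not found the order of the risk for small $M$. We have not determined how large $n$ must be relative to the budget. Finally, the constants in the proofs are far from sharp, and we have not tested numerically how large $\kappa$ must be before (2.2) outperforms (1.2).

## Appendix: Proofs

We use three standard facts.

- If $U$ is a standard normal vector or a sign vector, then $\operatorname{var}(U'BU)\le2\|B\|_F^2$.
- If $f$ is an $\ell$-Lipschitz function of a standard normal vector, then $Ee^{f-Ef}\le e^{\ell^2/2}$.
- If the symmetric matrix $G$ has density proportional to $\exp(-n\|G\|_F^2/4)$, then $\|G\|\to2$ in probability.

### A.1. The estimating equations

*Proof of Lemma 2.1.* Consider a positive interval whose endpoints have ratio $r^2<1$, and let $T$ be its Chebyshev polynomial of degree $k$. For $x$ in the interval and real $u$,

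$$|T(x)/T(-u^2)|\le2\{(1-r)/(1+r)\}^k\le2e^{-2rk}.$$

The function

$$P(x)=\frac2\pi\int_0^\infty\frac{1-T(x)/T(-u^2)}{x+u^2}\,du$$

is a polynomial of degree at most $k-1$. Since $\frac2\pi\int_0^\infty(x+u^2)^{-1}du=x^{-1/2}$, it satisfies $|x^{1/2}P(x)-1|\le2e^{-2rk}$.

Choose $\tau\ge0$ with $(1+\tau)/(\kappa+\tau)=b^2$. As $\lambda$ ranges over $[1,\kappa]$, the variables $x_1=\lambda+\tau$ and $x_2=1+\tau/\lambda$ range over intervals with $r=b$ and $r=a/b$. Let $P_1$ and $P_2$ be the corresponding polynomials with $k=\lceil(j+1)/r\rceil$, and put

$$\phi_j=P_1(x_1)\,x_2P_2(x_2).$$

If $b=a$, then $\tau=0$ and we omit the factor $x_2P_2(x_2)$. The relative error is at most $(1+2e^{-2j-2})^2-1\le4^{-j}$. The first factor uses at most $(j+1)/b=(j+1)q/M$ products. The second, if present, uses at most $(j+2)b/a=(j+2)N/M$ solves. ∎

*Proof of Theorem 2.2.* The expectations in the double sum of (2.2) telescope to $\operatorname{tr}\Psi_{im}=\operatorname{tr}(K\phi_m^4K_i)$. This is the mean of $Z'\phi_m^2K_i\phi_m^2Z$, so $g$ is unbiased.

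Fix $v\in\mathbb R^p$. Put $S=K^{-1/2}(\sum_iv_iK_i)K^{-1/2}$ and $F_j=K^{1/2}\phi_j$. Then $v'\mathcal Iv=\frac12\|S\|_F^2$ and $\|F_j-I\|\le4^{-j}$. For $j\ge1$ and nonnegative integers with $k+l\le4$, it follows that

$$\|F_j^kSF_j^l-S\|_F\le\{(1+4^{-j})^4-1\}\|S\|_F\le6\cdot4^{-j}\|S\|_F.$$

In terms of the standard normal vector $K^{-1/2}Z$, the quadratic form in $2v'(g-s)$ has matrix $F_m^2SF_m^2-S$. The matrix $\sum_iv_i\Psi_{ij}$ equals $F_jSF_j$ for $j<m$ and $F_mSF_m^3$ for $j=m$. Hence the difference at level $j$ has Frobenius norm at most $30\cdot4^{-j}\|S\|_F$, including when $j=1$. By independence,

$$\operatorname{var}\{v'(g-s)\}\le\Bigl(36\cdot16^{-m}+900\sum_{j=1}^m16^{-j}2^{j-m}\Bigr)v'\mathcal Iv\le134\cdot2^{-m}v'\mathcal Iv.$$

Since $2^m>M/60$, this proves the first part of (2.3). The second follows because $\mathcal I-\mathcal E\{g\}$ is the residual covariance in the linear regression of $s$ on $g$, and so is at most $\operatorname{cov}(s-g)$.

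Call $3q/M$ products together with $3N/M$ solves one unit. The budget is $M/3\ge10\cdot2^m$ units, and each unit contains at least three products. The applications of the $\phi_j$ use at most

$$4m+2\sum_{j=1}^mj2^{m-j}\le6\cdot2^m$$

units. The remaining products number at most $2^{m+1}$. The total is less than $7\cdot2^m$ units. ∎

### A.2. A family of difficult models

Put $\kappa_0=(\kappa-1)/2$. In the proofs of the lower bounds, $a$ and $b$ are defined by (2.1) with $\kappa_0$ in place of $\kappa$. Thus

$$a\le b<1,\qquad Na/b\le qb\le2M.\tag{A.1}$$

We work with models $A+\theta X$, $|\theta|\le1/20$, where $I\preceq A\preceq\kappa_0I$. Suppose $\|X\|\le3$, $\operatorname{tr}X^2\ge n/2$ and $n$ is large. Doubling the covariance and rescaling $\theta$ then gives a member of $\mathcal M_n$, without changing the normalized risks.

**Reduction of the procedure.** We may assume that the vector submitted in call $j$ lies in the span of $Z$, the earlier submitted vectors and answers, and a new independent vector $\xi_j\sim N(0,I/n)$. This is the usual random rotation argument [Chewi et al. (2024), Shamir (2026)], which we recall.

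Run the given procedure on $OZ$ and $OK(\theta)O'$, with $O$ uniformly distributed on the orthogonal group. The maximal risk does not increase, because $\mathcal M_n$ and the losses are invariant. The matrix $O$ need only be generated on the span $\mathcal U$ of the vectors met so far. When $Z$ or an answer enlarges $\mathcal U$, map the new unit normal to a uniform unit vector in $(O\mathcal U)^\perp$. When the procedure submits a vector with a component orthogonal to $O\mathcal U$, let the preimage of that component point along the projection of $\xi_j$ on $\mathcal U^\perp$. These are the correct conditional laws of $O$, and the resulting procedure has the stated property.

**The spectrum.** Parameterize $[1,\kappa_0]$ by

$$\lambda=1+(\kappa_0-1)\sin^2(\omega/2),\qquad0\le\omega\le\pi,$$

and put $x=\tan(\omega/2)$. For $0<r\le1$, let $\rho_r=(1-r)/(1+r)$. Then

$$|1-\rho_re^{i\omega}|^2=(1+\rho_r)^2\,\frac{r^2+x^2}{1+x^2}.$$

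For $0\le\sigma<1$, the function $\lambda-\sigma$ is a positive multiple of this expression with

$$r=\{(1-\sigma)/(\kappa_0-\sigma)\}^{1/2}\le a.\tag{A.2}$$

Define probability measures

$$d\chi_r=\frac{1-\rho_r^2}{\pi|1-\rho_re^{i\omega}|^2}\,d\omega=\frac{2r\,dx}{\pi(r^2+x^2)},\qquad d\mu=\frac{2\sin^2\omega\,d\omega}{\pi|1-\rho_be^{i\omega}|^2},\qquad d\nu\propto\frac{d\mu}\lambda.$$

We write $\mu(f)$ for $\int f\,d\mu$. Since $|1-\rho_be^{i\omega}|\ge\sin\omega$, we have $\mu\le2\chi_1$. Also,

$$d\nu=\frac{2(a+b)(1+a)(1+b)\,x^2\,dx}{\pi(x^2+a^2)(x^2+b^2)(x^2+1)}\le8\,d\chi_b.$$

Let $\Lambda=22\max(1,M^{-1/2})$, let $h$ be the indicator of $b/\Lambda\le x\le b\Lambda$, and put $\alpha=\nu(h)$. Integrating the Cauchy densities gives

$$1-\alpha\le\frac{11}\Lambda\le\frac12,\qquad\chi_1(h)\le b\Lambda,\qquad\chi_r(h)\le\frac{a\Lambda}b\quad(r\le a).\tag{A.3}$$

Take $A$ to be a nonrandom diagonal matrix with entries in $[1,\kappa_0]$ whose empirical distribution tends to $\mu$. Let $H=h(A)$.

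**An auxiliary experiment.** Fix real numbers $c_1$ and $c_2\ne0$, and let $\delta_n=(2/n)^{1/2}$. Under the law $\mathsf P_t$, let $Z\sim N(0,A)$ and the Gaussian matrix $G$ be independent, and put

$$y=A^{-1}Z,\qquad e=y/\|y\|,\qquad D=c_1ee'+c_2H,\qquad X=G+t\delta_nD.$$

We consider $|t|\le t_0$, and $n$ so large that $t_0\delta_n\|D\|\le1/2$.

Run the reduced procedure on this input. Its *record* lists the calls and answers. We add to the record the vector $Xv$ for each product at $v$, and an initial entry $Xy$. These additions do not affect the choice of calls.

At any stage, let $\mathcal B$ be the span of $y$, the vectors submitted in products, and the answers to solves with $\theta\ne0$. Let $Q$ be the orthogonal projection on $\mathcal B^\perp$. If $(A+\theta X)u=v$ with $\theta\ne0$, then $Xu=(v-Au)/\theta$. Thus $A$, $Z$ and the record determine $X$ on $\mathcal B$, and hence determine

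$$X^0=X-QXQ.$$

We halt the run if ever $\|X^0\|>6$. This does not happen on the event $\|G\|\le5/2$, whose probability tends to 1. For a record that has not halted, and every symmetric $\tilde G$ on $\mathcal B^\perp$,

$$A+\theta(X^0+\tilde G+t\delta_nQDQ)\succeq\tfrac12I\qquad\text{if }\|\tilde G\|\le\tfrac52,\ |\theta|\le\tfrac1{20}.\tag{A.4}$$

**Proposition A.1.** *Let $t$ have density $\pi_0(t)=t_0^{-1}\cos^2\{\pi t/(2t_0)\}$ on $[-t_0,t_0]$, and put $J=1500\max(M,M^{1/2})$. Every estimator $\hat t$ based on $A$, $Z$, the record and the procedure's random numbers satisfies*

$$\liminf_{n\to\infty}E(\hat t-t)^2\ge\bigl\{(c_1+\alpha c_2)^2+Jc_2^2+\pi^2/t_0^2\bigr\}^{-1}.$$

The proof needs four lemmas.

### A.3. Spaces generated by products and solves

For an integer $d$, let $\mathcal H=L^2(\nu)\oplus L^2(\mu)^d$, with components numbered $0,\ldots,d$. Let $\mathcal V_0$ be spanned by the constant in each component and by the function $\lambda$ in component 0. Write $P_{\mathcal V}$ for the orthogonal projection on a subspace $\mathcal V$.

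**Lemma A.2.** *Let $\mathcal V$ be obtained from $\mathcal V_0$ by at most $q$ steps that adjoin $\lambda f$ and at most $N$ steps that adjoin $f/(\lambda-\sigma)$. At each step, $f$ is any element of the current space and $\sigma$ is any number in $[0,1/2]$. Then*

$$\operatorname{tr}(hP_{\mathcal V})\le\alpha+2(d+1+q)\chi_1(h)+2N\sup_{r\le a}\chi_r(h).$$

*Proof.* We use Bernstein–Szegő polynomials [Szegő (1975), Section 2.6]. Put $\zeta=e^{i\omega}$. Let $\beta(\zeta)=(1-\rho_a\zeta)(1-\rho_b\zeta)$ in component 0, and $\beta(\zeta)=1-\rho_b\zeta$ in the others. Rescaling a component does not affect the assertion, so we may take its measure to be $2\sin^2\omega\,d\omega/(\pi|\beta|^2)$. The functions

$$p_k=\operatorname{Im}\{\zeta^{k+1}\overline{\beta(\zeta)}\}/\sin\omega$$

are polynomials in $\lambda$ of degree $k$ for $k\ge0$, and $2\cos\omega\,p_k=p_{k+1}+p_{k-1}$. Moreover,

$$\langle p_j,p_k\rangle=\mathbf 1_{j=k}-\frac1{2\pi}\int_{-\pi}^{\pi}\zeta^{j+k+2}\,\frac{\beta(1/\zeta)}{\beta(\zeta)}\,d\omega.$$

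The integral vanishes if $j+k+2>\deg\beta$, since the integrand is then analytic in the unit disc and zero at the origin.

Let $\mathcal H_0$ be the orthogonal complement of the constant in component 0. It has an orthonormal basis consisting of the $p_k$ with $k\ge1$ in component 0 and $k\ge0$ in the others. Define the shift $\mathsf Sp_k=p_{k+1}$ on this basis, and let $\mathsf S$ vanish on $\mathcal H_0^\perp$. The adjoint $\mathsf S^*$ vanishes on $\mathcal V_0$. Since $p_{-1}$ is constant in components $1,\ldots,d$, both

$$2\cos\omega-\mathsf S-\mathsf S^*\qquad\text{and}\qquad\mathsf S^*\mathsf S-I$$

have range in $\mathcal V_0$.

We claim that every step preserves invariance under $\mathsf S^*$. Suppose the current space $\mathcal V\supset\mathcal V_0$ is invariant. Adjoining $\lambda f$ is the same as adjoining $\mathsf Sf$, and $\mathsf S^*\mathsf Sf\in\mathcal V$. The new space is therefore invariant. If its dimension has increased, the new eigenvalue of $\mathsf S^*$ is 0.

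Next let $w=f/(\lambda-\sigma)$, and let $\rho=\rho_r$ with $r$ given by (A.2). Then $(1+\rho^2-\rho\mathsf S-\rho\mathsf S^*)w\in\mathcal V$. Applying $\mathsf S^*$ gives

$$(I-\rho\mathsf S^*)(\mathsf S^*-\rho)w\in\mathcal V.$$

The Neumann series for $(I-\rho\mathsf S^*)^{-1}$ preserves $\mathcal V$, so $(\mathsf S^*-\rho)w\in\mathcal V$. The new space is again invariant, and the new eigenvalue, if there is one, is $\rho$.

For the final space, $\mathsf S^*$ therefore acts on $\mathcal W=\mathcal V\cap\mathcal H_0$ with eigenvalues $\rho_{r_1},\rho_{r_2},\ldots$. At most $d+1+q$ of the $r_j$ equal 1. The others number at most $N$ and do not exceed $a$.

Choose an orthonormal basis of $\mathcal W$. For each basis element and each of its components $\sum_kf_kp_k$, form $|\sum_kf_k\zeta^k|^2$. Let $\Upsilon(\omega)$ be the sum of all these functions. For every integer $l\ge0$, invariance gives

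$$\frac1\pi\int_0^\pi\Upsilon(\omega)\cos(l\omega)\,d\omega=\operatorname{tr}\{(\mathsf S^*|_{\mathcal W})^l\}=\sum_j\rho_{r_j}^l.$$

These are the cosine coefficients of $\sum_j\chi_{r_j}$, so $\Upsilon\,d\omega/\pi=\sum_jd\chi_{r_j}$. For one component, this is the classical formula for the kernel of a finite-dimensional model space [Garcia, Mashreghi and Ross (2016)].

Finally, the definition of $p_k$ gives

$$\Bigl(\sum_kf_kp_k\Bigr)^2\frac{\sin^2\omega}{|\beta|^2}\le\Bigl|\sum_kf_k\zeta^k\Bigr|^2.$$

Hence $\operatorname{tr}(hP_{\mathcal W})\le2\sum_j\chi_{r_j}(h)$. The constant in component 0 contributes $\alpha$. ∎

### A.4. The law of the record

Define

$$\Omega(X)=\prod_i|\det(A+\theta_iX)|,$$

where the product is over the solves so far that have enlarged $\mathcal B$.

**Lemma A.3.** *Fix $Z$ and the procedure's random numbers. At each stage there is a measure $\mathfrak m$ on records such that, for every nonnegative measurable $f$,*

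$$\int f\{X,\mathcal T(X)\}\,dX=\int\mathfrak m(d\mathcal T)\int f(X^0+Y,\mathcal T)\,\Omega(X^0+Y)\,dY.$$

*Here $\mathcal T(X)$ is the record produced by $X$. The measures $dX$ and $dY$ are Lebesgue measure on the symmetric operators on $\mathbb R^n$ and on $\mathcal B^\perp$.*

*Proof.* We use induction, decomposing the inner integral at each call. A product at $v$ reveals $YQv$. This is a linear function of $Y$, whose fibers are translates of the symmetric operators on the new $\mathcal B^\perp$. Fubini's theorem gives the assertion. A solve with $\theta=0$ reveals nothing about $Y$.

For a solve at $(\theta,v)$ with $\theta\ne0$, partition $K=A+\theta X$ according to $\mathcal B\oplus\mathcal B^\perp$. The blocks $K_{11}$ and $K_{12}$ are known, and $K_{11}$ is positive definite because the run has not halted. The Schur complement $\Sigma=K_{22}-K_{21}K_{11}^{-1}K_{12}$ equals $\theta Y$ plus a known matrix, so it is invertible for almost every $Y$. Knowing the answer is equivalent to knowing its component in $\mathcal B^\perp$, namely

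$$u=\Sigma^{-1}\tilde v,\qquad\tilde v=v_2-K_{21}K_{11}^{-1}v_1.$$

If $\tilde v=0$, nothing is revealed and $\mathcal B$ is unchanged.

Otherwise, the derivative of $\Sigma\mapsto u$ is $\Delta\mapsto-\Sigma^{-1}\Delta u$. With $k=\dim\mathcal B^\perp$, its normal Jacobian for the Frobenius inner product is

$$2^{-(k-1)/2}\|u\|^k/|\det\Sigma|.$$

The fiber over $u$ is the nonsingular part of the affine space $\{\Sigma:\Sigma u=\tilde v\}$. This space is a translate of the symmetric operators on the new $\mathcal B^\perp$. By the coarea formula, the fiber carries Lebesgue measure weighted by the reciprocal Jacobian. Since $\det K=\det K_{11}\det\Sigma$, this weight is $|\det K|$ times a function of the new record. Absorb that function into $\mathfrak m$. ∎

Under $\mathsf P_t$, the conditional law of $\tilde G=QGQ$ given the past is therefore the Gaussian law it would have for nonrandom $Q$, reweighted by $\Omega(X^0+\tilde G+t\delta_nQDQ)$. Write $P_*$ and $E_*$ for the unweighted Gaussian law and its expectation. We next show that the weight does not affect convergence in probability.

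Let $\mathcal C=\{\|\tilde G\|\le5/2\}$. By (A.4), the gradient of $\log\Omega$ has Frobenius norm at most $Nn^{1/2}/10$ on this convex set. Thus $\log\Omega$ is $N$-Lipschitz there as a function of the standard Gaussian $\tilde G/\delta_n$. Extend it to an $N$-Lipschitz function on the whole space, and subtract the mean to obtain $f$. The Cauchy–Schwarz inequality gives $E_*(\mathbf 1_{\mathcal C}e^f)\ge P_*(\mathcal C)^2/E_*e^{-f}$. Hence, for any event $\mathcal A$ and any record that has not halted,

$$\mathsf P_t(\mathcal A\cap\mathcal C\mid\text{past})\le\frac{E_*(\mathbf 1_{\mathcal A}e^f)}{E_*(\mathbf 1_{\mathcal C}e^f)}\le\frac{e^{3N^2/2}\,P_*(\mathcal A)^{1/2}}{P_*(\mathcal C)^2}.\tag{A.5}$$

The event $\mathcal C$ has probability tending to 1 under both laws, since $\|\tilde G\|\le\|G\|$.

### A.5. The space explored by a procedure

The next lemma will let us replace a solve in $A+\theta X$ by a slightly shifted solve in $A$ and one new random direction. Its proof uses the conditioning method of Bolthausen (2014).

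**Lemma A.4.** *For each $n$, let $\mathcal B$ be a nonrandom subspace of bounded dimension, and let $|\theta|\le1/20$. Let $W$ and $\Delta$ be nonrandom symmetric operators on $\mathcal B^\perp$ with $\kappa_0^{-1}I\preceq W\preceq I$ and $\|\Delta\|\to0$. Put $Y=QGQ+\Delta$. There is a number $\psi\in[0,2]$, determined by $W$, $\theta$ and $n$, such that the vectors*

$$w=(I+\theta WY)^{-1}v,\qquad z=Yw+\theta\psi w$$

*satisfy*

$$z'u=o_P(1),\qquad z'Fz=\|w\|^2\operatorname{tr}(F)/n+o_P(1)$$

*for all nonrandom sequences of vectors $u$ and symmetric matrices $F$ of bounded norm. The convergence is uniform over bounded $v$ in a nonrandom subspace of $\mathcal B^\perp$ of bounded dimension.*

*Proof.* On the event $\|G\|\le3$, removing $\Delta$ changes $w$ and $z$ by $o(1)$, so assume $\Delta=0$. By linearity and polarization, it suffices to treat one unit vector $v$.

Let $\psi$ be the smallest solution in $[0,2]$ of

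$$\psi=\operatorname{tr}(R)/n,\qquad R=(I-\theta^2\psi W)^{-1}W.$$

A solution exists by the intermediate value theorem, and $\kappa_0^{-1}I\preceq R\preceq2I$. Put $w_{-1}=0$ and $w_0=(I-\theta^2\psi W)^{-1}v$, and define

$$z_k=Yw_k-\psi w_{k-1},\qquad w_{k+1}=Rz_k.$$

If $\|Y\|\le3$, induction gives $|\theta|^k\|w_k\|\le2^{-k}\|w_0\|$. The sums $\bar w=\sum_k(-\theta)^kw_k$ and $\bar z=\sum_k(-\theta)^kz_k$ then satisfy

$$\bar z=Y\bar w+\theta\psi\bar w,\qquad\bar w=w_0-\theta R\bar z.$$

Multiplying the second equation by $I-\theta^2\psi W$ gives $(I+\theta WY)\bar w=v$. Thus $\bar w=w$ and $\bar z=z$.

We claim that, on an enlarged probability space, there are independent $\gamma_k\sim N(0,Q/n)$ with

$$z_k=\|w_k\|\gamma_k+o_P(1)\tag{A.6}$$

in Euclidean norm, for each fixed $k$. Assume this for indices below $k$. Then $w_{j+1}=\|w_j\|R\gamma_j+o_P(1)$ for $j<k$. By the law of large numbers, $w_0,\ldots,w_k$ are asymptotically orthogonal, with norms bounded above and away from zero in probability. For $j<k$ we also have

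$$w_j'Yw_k=(z_j+\psi w_{j-1})'w_k=\psi\|w_{k-1}\|^2\,\mathbf 1_{j=k-1}+o_P(1).$$

Let $P$ project on the span of $w_0,\ldots,w_{k-1}$. It follows that $Pw_k=o_P(1)$ and $PYw_k=\psi w_{k-1}+o_P(1)$. Therefore

$$z_k=(Q-P)Y(Q-P)w_k+o_P(1).$$

The vector $w_k$ is determined by the successive products $Yw_0,\ldots,Yw_{k-1}$. Given these, $(Q-P)Y(Q-P)$ has its unweighted Gaussian law, by the product case in the proof of Lemma A.3. With $\tilde w=(Q-P)w_k$, the leading term is thus conditionally centered Gaussian with covariance $\{\|\tilde w\|^2(Q-P)+\tilde w\tilde w'\}/n$. Changing boundedly many of its coordinates gives (A.6).

The geometric tail bound now yields

$$z=\sum_k(-\theta)^k\|w_k\|\gamma_k+o_P(1),\qquad\|w\|^2=\sum_k\theta^{2k}\|w_k\|^2+o_P(1).$$

The conclusions follow from $\gamma_k'u=o_P(1)$ and $\gamma_j'F\gamma_k=\mathbf 1_{j=k}\operatorname{tr}(F)/n+o_P(1)$. ∎

The lemma allows arbitrary sequences of nonrandom inputs, so its convergence is uniform in those inputs. By (A.5), it therefore applies under $\mathsf P_t$ when the inputs are determined by the past.

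**Lemma A.5.** *Under $\mathsf P_t$, at the end of the run,*

$$\operatorname{tr}(HP_{\mathcal B})\le\alpha+32\Lambda M+o_P(1).$$

*Proof.* We construct vectors $z_0=e,z_1,\ldots,z_d$, with $d=2(q+N)+1$, such that

$$z_0'f(A)z_0\to\nu(f),\qquad z_i'f(A)z_i\to\mu(f)\ \ (i\ge1),\qquad z_i'f(A)z_j\to0\ \ (i\ne j)\tag{A.7}$$

in probability, whenever $f$ is continuous or is $h$ times a continuous function. The assertion for $z_0$ follows from $y\sim N(0,A^{-1})$.

At the same time we enlarge a space $V$, initially spanned by $e$ and $Ae$. It will always contain $Z$, all submitted vectors and answers, $\mathcal B$ and $X\mathcal B$. It will therefore contain the range of $X^0$. Before call $j$, adjoin $\xi_j$ as a new $z_i$. This preserves (A.7) and ensures that the submitted vector $v$ belongs to $V$. Write $Y=QXQ$ for the block that is unknown before the call.

For a product, adjoin $Av$. Since $Xv=X^0v+YQv$, it remains to adjoin $z=YQv/\|Qv\|$ when $Qv\ne0$. Lemma A.4 with $\theta=0$ shows that this preserves (A.7). The initial entry $Xy$ is treated in the same way, and $Ay$ already belongs to $V$.

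For a solve with $\theta=0$, adjoin $A^{-1}v$. For a solve with $\theta\ne0$, let $u$ be the answer. If $Qu=0$, there is nothing to adjoin. Otherwise put

$$\tilde v=(A+\theta Y)u=v-\theta X^0u\in V,\qquad W=QA^{-1}Q,\qquad w=Qu/\|Qu\|.$$

Multiplication by $QA^{-1}$ gives $(I+\theta WY)Qu=QA^{-1}\tilde v$. Hence $(I+\theta WY)w$ belongs to $QA^{-1}V$, a space of bounded dimension determined by the past. Its norm is at most 2 when $\|X\|\le3$. Lemma A.4 shows that adjoining $z=Yw+\theta\psi w$ preserves (A.7). With $\sigma=\theta^2\psi\in[0,1/2]$, we have the exact identity

$$(A-\sigma I)u=\tilde v-\theta\|Qu\|z-\sigma(u-Qu)\in V+\operatorname{span}(z).$$

Thus, after adjoining $z$, we obtain $u$ by one shifted solve in $A$. The resulting space also contains $Xu=X^0u+\|Qu\|(z-\theta\psi w)$.

Each new $z$ is determined by the history through the current call, so the induction can continue. If a call produces no $z$, or is not made, use independent $N(0,I/n)$ vectors in place of the missing ones.

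For a vector of functions $f=(f_0,\ldots,f_d)$, let $\Phi f=\sum_if_i(A)z_i$. The construction shows that $V=\Phi\mathcal V$ for a random space $\mathcal V$ of the kind in Lemma A.2. Every element of $\mathcal V$ has the form

$$p(\lambda)\Big/\prod_{j=1}^N(\lambda-\sigma_j),\qquad\deg p\le q+N+1,$$

where $p$ is a vector of polynomials and unused $\sigma_j$ are zero. On such functions, the norm of $\mathcal H$ is equivalent to the norm of the coefficients of $p$, uniformly over $\sigma_j\in[0,1/2]$. The limits (A.7) are uniform over sets of functions that are compact in the supremum norm. Consequently, uniformly over unit vectors $f\in\mathcal V$,

$$\|\Phi f\|^2=1+o_P(1),\qquad(\Phi f)'H\Phi f=\langle f,hf\rangle+o_P(1).$$

Since $\mathcal B\subset V$ and the dimensions are bounded, $\operatorname{tr}(HP_{\mathcal B})\le\operatorname{tr}(hP_{\mathcal V})+o_P(1)$. Now $d+1+q\le7q$, so Lemma A.2, (A.3) and (A.1) give

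$$\operatorname{tr}(hP_{\mathcal V})\le\alpha+\Lambda(14qb+2Na/b)\le\alpha+32\Lambda M.\qquad∎$$

*Proof of Proposition A.1.* Write $D^0=D-QDQ$ for the final $Q$. Since $e\in\mathcal B$ and $H$ is a projection,

$$\|H-QHQ\|_F^2=2\operatorname{tr}(HP_{\mathcal B})-\|P_{\mathcal B}HP_{\mathcal B}\|_F^2\le2\operatorname{tr}(HP_{\mathcal B})-(e'He)^2.$$

Using $e'He\to\alpha$ and Lemma A.5, we obtain

$$\|D^0\|_F^2\le(c_1+\alpha c_2)^2+c_2^2\{2(1-\alpha)+64\Lambda M\}+o_P(1).\tag{A.8}$$

Condition on $Z$ and the random numbers, and restrict to the event $\|QGQ\|\le5/2$. By Lemma A.3, the joint subprobability density of $t$ and the record is, up to a constant,

$$p(t,\mathcal T)=\pi_0(t)\,e^{-n\|X^0-t\delta_nD^0\|_F^2/4}\int_{\|\tilde G\|\le5/2}e^{-n\|\tilde G\|_F^2/4}\,\Omega(X^0+\tilde G+t\delta_nc_2QHQ)\,d\tilde G.$$

For a record that has not halted, (A.4) gives, throughout the domain of integration,

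$$-\partial_t^2\log\Omega\le N\cdot20^{-2}\cdot4\,\delta_n^2c_2^2\|QHQ\|_F^2\le\frac{c_2^2N\operatorname{tr}H}{50n}\le c_2^2\Lambda M$$

for large $n$. The last step uses $\mu(h)\le2b\Lambda$. The same upper bound holds for minus the second derivative of the logarithm of the integral, because mixtures of log-convex functions are log-convex.

Put $j_0=(c_1+\alpha c_2)^2+Jc_2^2$. Call a record good if it has not halted and $\|D^0\|_F^2+c_2^2\Lambda M\le j_0$. Since $22/\Lambda+65\Lambda M<J$, (A.3) and (A.8) show that the record is good with probability tending to 1. For each good record,

$$-\partial_t^2\log p\le j_0-(\log\pi_0)''\qquad\text{for all }|t|<t_0.$$

We finish with the argument for the van Trees inequality [Gill and Levit (1995)]. Both $p$ and $\partial_tp$ vanish at $\pm t_0$, so

$$\int(\hat t-t)\,\partial_tp\,dt=\int p\,dt,\qquad\int\frac{(\partial_tp)^2}p\,dt=-\int p\,\partial_t^2\log p\,dt.$$

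Integrate these identities over good records, $Z$ and the random numbers. The function $-(\log\pi_0)''$ is nonnegative and has prior mean $\pi^2/t_0^2$. The Cauchy–Schwarz inequality therefore gives

$$1-o(1)\le E(\hat t-t)^2\,(j_0+\pi^2/t_0^2).\qquad∎$$

### A.6. Proofs of Theorems 3.1 and 3.2

Both lower bounds use the random model $A+\theta X$ with

$$X=G+c_2t\delta_nH,\qquad t\sim\pi_0.\tag{A.9}$$

After rescaling, this model belongs to $\mathcal M_n$ with probability tending to 1. Put $I_n=(\delta_n\operatorname{tr}A^{-1})^2/4$, which is of order $n$. The variable $\operatorname{tr}\{(A^{-1}G)^2\}$ has mean $\{(\operatorname{tr}A^{-1})^2+\operatorname{tr}A^{-2}\}/n$ and bounded variance. It follows that $\mathcal I(\theta)/I_n\to1$ in probability whenever $\theta\to0$. Note also that $\operatorname{tr}(A^{-1}G)=O_P(1)$.

*Proof of Theorem 3.1.* Take $c_1=0$ and $c_2=1$. Then $\mathsf P_t$ is the law of the model (A.9) with data generated at $\theta=0$. We have

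$$\tfrac12y'Xy-s(0)=\tfrac12\operatorname{tr}(A^{-1}X)=I_n^{1/2}\{\alpha t+o_P(1)\}.$$

Given an approximation $g$, let $\hat t$ be $(\frac12y'Xy-g)/(\alpha I_n^{1/2})$, truncated to $[-t_0,t_0]$. This estimator is covered by Proposition A.1, since the record contains $Xy$. It satisfies

$$|\hat t-t|\le\min\Bigl\{\frac{|g-s(0)|}{\alpha I_n^{1/2}}+o_P(1),\ 2t_0\Bigr\}.$$

Because this loss is bounded, events of vanishing probability do not contribute to its mean. Proposition A.1 shows that the limit inferior in the theorem is at least $\alpha^2/(\alpha^2+J+\pi^2/t_0^2)$. Let $t_0\to\infty$ and use $\alpha\ge1/2$. ∎

*Proof of (3.1).* Take $c_1=1$ and $c_2=-\alpha/(\alpha^2+J)$. Draw $X$ by (A.9), and then draw $Z\sim N(0,A+\theta X)$ with $\theta=tI_n^{-1/2}$. On the negligible event $\|X\|>3$, draw $Z$ from $N(0,A)$ instead. We show that, for each $t$, this law of $(X,Z)$ approaches $\mathsf P_t$ in total variation.

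Use as a reference the law under which $X$ is given by (A.9) and $Z\sim N(0,A)$ is independent of it. Under this law $\eta=e'Ge/\delta_n$ is standard normal, and the log likelihood ratio of $\mathsf P_t$ is exactly $t\eta-t^2/2$. Taylor expansion of the Gaussian likelihood shows that the log likelihood ratio of the actual law is

$$\theta s(0)-\tfrac12\theta^2\mathcal I(0)+o_P(1).$$

Furthermore,

$$2s(0)=\|y\|^2\delta_n\eta-\operatorname{tr}(A^{-1}G)+c_2t\delta_n\{y'Hy-\operatorname{tr}(A^{-1}H)\}=2I_n^{1/2}\{\eta+o_P(1)\}.$$

The two log likelihood ratios thus differ by $o_P(1)$. Both ratios have mean 1, and $e^{t\eta-t^2/2}$ is uniformly integrable. Their difference therefore tends to zero in $L^1$, as claimed.

Given $\hat\theta$, let $\hat t$ be $I_n^{1/2}\hat\theta$ truncated to $[-t_0,t_0]$. Then

$$(\hat t-t)^2\le\min\{I_n(\hat\theta-\theta)^2,\ 4t_0^2\}.$$

This loss is bounded, so Proposition A.1 transfers to the actual law. For $L\ge4t_0^2$ we obtain

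$$\liminf_{n\to\infty}R_n(L)\ge\Bigl(\frac J{\alpha^2+J}+\frac{\pi^2}{t_0^2}\Bigr)^{-1}.$$

As $t_0\to\infty$, the right side tends to $1+\alpha^2/J\ge1+1/(4J)$. ∎

*Proof of (3.2).* Return to the notation of Section 2. Consider any sequence of models in $\mathcal M_n$ and true values $\theta$, and put $r=\|K_1\|_F$. Then $r\to\infty$, $\|K_1\|\le\kappa$, and $\mathcal I(\theta)$ is of order $r^2$. Implicit constants in this proof may depend on $\kappa$, $q$ and $N$.

With a sign vector $U$, compute the starting value

$$\tilde\theta=\frac{Z'K_1Z-U'K_0K_1U}{\|K_1U\|^2},$$

truncated to $[-1,1]$ and set to zero if the denominator vanishes. The numerator and denominator have means $\theta r^2$ and $r^2$, and variances $O(r^2)$. Hence $\tilde\theta-\theta=O_P(1/r)$.

Let $g$ be given by (2.2), with new sign vectors. For $|u|\le1$, put $\Gamma(u)=\frac12\|\phi_m(K(u))K_1\phi_m(K(u))\|_F^2$. This function is of order $r^2$ and has derivative $O(r^2)$. Linearity of the model gives $E_\theta g(u)=(\theta-u)\Gamma(u)$.

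The process $\Xi(u)=g(u)-E_\theta g(u)$ is a sum of centered quadratic forms. The derivatives of their matrices have Frobenius norm $O(r)$, so $E|\dot\Xi(u)|=O(r)$ uniformly in $u$. Integrating over intervals of length $O(1/r)$ gives

$$\Xi(\tilde\theta)=\Xi(\theta)+O_P(1)=g(\theta)+O_P(1).$$

With one more sign vector $\tilde U$, put

$$\hat\Gamma=\tfrac12\|\phi_m(K(\tilde\theta))K_1\phi_m(K(\tilde\theta))\tilde U\|^2,\qquad\hat\theta=\tilde\theta+g(\tilde\theta)/\hat\Gamma,$$

with $\hat\theta=\tilde\theta$ if $\hat\Gamma=0$. Then $\hat\Gamma=\Gamma(\tilde\theta)+O_P(r)$, and

$$\hat\theta-\theta=(\tilde\theta-\theta)\Bigl\{1-\frac{\Gamma(\tilde\theta)}{\hat\Gamma}\Bigr\}+\frac{\Xi(\tilde\theta)}{\hat\Gamma}=\frac{g(\theta)}{\Gamma(\theta)}+o_P(1/r).$$

Since $\Gamma(\theta)=\operatorname{cov}(s,g)$, the leading term has mean zero and variance $1/\mathcal E\{g(\theta)\}$. By (2.3), the limiting truncated risk is at most $(1-C/M)^{-1}$, which is at most $1+2C/M$ when $M\ge2C$.

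The starting value and $\hat\Gamma$ cost $2m$ units and four products, in the terminology of the proof of Theorem 2.2. This is less than the $3\cdot2^m$ units left unused there, so $\hat\theta$ is computed by a $(q,N)$-procedure. ∎

## References

Anitescu, M., Chen, J. and Stein, M. L. (2017). An inversion-free estimating equations approach for Gaussian process models. *J. Comput. Graph. Statist.* **26** 98–107.

Anitescu, M., Chen, J. and Wang, L. (2012). A matrix-free approach for solving the parametric Gaussian process maximum likelihood problem. *SIAM J. Sci. Comput.* **34** A240–A262.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* **325** 333–366.

Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. arXiv:1911.02212.

Chen, J., Anitescu, M. and Saad, Y. (2011). Computing $f(A)b$ via least squares polynomial approximations. *SIAM J. Sci. Comput.* **33** 195–222.

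Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2024). Query lower bounds for log-concave sampling. arXiv:2304.02599.

Dereziński, M., Epperly, E. N. and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Druskin, V. and Knizhnerman, L. (1998). Extended Krylov subspaces: Approximation of the matrix square root and related functions. *SIAM J. Matrix Anal. Appl.* **19** 755–771.

Filippone, M. and Engler, R. (2015). Enabling scalable stochastic gradient-based inference for Gaussian processes by employing the Unbiased LInear System SolvEr (ULISSE). arXiv:1501.05427.

Garcia, S. R., Mashreghi, J. and Ross, W. T. (2016). *Introduction to Model Spaces and Their Operators.* Cambridge Univ. Press.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* **56** 607–617.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

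Hale, N., Higham, N. J. and Trefethen, L. N. (2008). Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. *SIAM J. Numer. Anal.* **46** 2505–2523.

Hallman, E. and Troester, D. (2022). A multilevel approach to stochastic trace estimation. arXiv:2103.10516.

Hutchinson, M. F. (1990). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.* **19** 433–450.

Jiang, S., Pham, H., Woodruff, D. P. and Zhang, Q. (2021). Optimal sketching for trace estimation. arXiv:2111.00664.

Kielstra, P. M. and Lindsey, M. (2025). A gradient-based and determinant-free framework for fully Bayesian Gaussian process regression. arXiv:2412.20884.

Shamir, O. (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proc. 50th ACM Symposium on Theory of Computing.*

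Stein, M. L., Chen, J. and Anitescu, M. (2013). Stochastic approximation of score functions for Gaussian processes. *Ann. Appl. Stat.* **7** 1162–1191.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc.

Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026). Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.

Zhou, H. and Suzuki, T. (2026). On complexity of Gaussian sampling. arXiv:2610.20492.
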